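# The Drift That Does Not Cancel: Where Diagonal Linear Networks Leave the Kernel Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent on a diagonal linear network departs from gradient flow through two accumulated quantities, the Gain and the Drift. Oscillations above the stability threshold add to the Gain, while their contributions to the Drift alternate in sign. We ask how much Drift survives this cancellation. Let the learning rate be $\gamma=(2+\varepsilon)/S_0$, where $S_0$ is the initial sharpness, and let the initialization scale $\alpha$ be large. We prove that the surviving Drift has amplitude $\exp(-(\pi^2/2+o(1))/\varepsilon)$. The upper bound holds for all full-rank data with a simple top kernel eigenvalue. The lower bound holds for generic data and initialization shapes, and for uniform initialization with many random features. This remainder is smaller than every power of $\varepsilon$, but it enters the predictor multiplied by $\alpha^2$. As a result, the kernel regime ends at the sharp threshold
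$$\gamma S_0=2+\frac{\pi^2+o(1)}{4\log\alpha}.$$
Just above it, gradient descent converges to interpolators of diverging norm, although the Gain alone still predicts the kernel solution.

## 1 Introduction

With a large initialization, gradient flow on a diagonal linear network behaves like a kernel method and finds the minimum-norm interpolator (Woodworth et al., 2020). Gradient descent (GD) can also be run slightly above the stability threshold of that kernel. The residual then oscillates and grows, the sharpness falls, and training converges. This episode is known as a catapult (Lewkowycz et al., 2020). A weak catapult barely changes the kernel, so one might expect it to barely change the solution.

The decomposition of Sanyal, Jacobs and Burkholz (2026) shows what this expectation requires. The Gain reweights the coordinates of the implicit regularizer, and the Drift moves its center. They prove that the Drift increments of two steps cancel when the gradient is exactly reversed. During a catapult, the reversal is never exact. Moreover, a Drift $D$ moves the center by about $\alpha^2D$, so even a tiny remainder matters for large $\alpha$. We therefore ask: *how much Drift survives the oscillations, and when is it enough to change the solution?*

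**Contributions:**

- We show that GD converges to the kernel solution plus a term created by the Drift, up to a small relative error. This term is periodic in $\log\alpha$, and its amplitude is independent of the labels and at most $\alpha^2e^{-(\pi^2/2-o(1))/\varepsilon}$ (Theorem 2.1).
- We prove that the exponent $\pi^2/2$ is attained. The proof uses the poles of the Drift increment, which the trajectory reaches only in complex time (Theorem 2.2).
- We deduce the learning rate at which the kernel solution is lost, with the sharp constant $\pi^2/4$ (Theorem 3.1).

**Related work.** Even et al. (2023) introduce the Gain and the shifted reference point. They bound the shift by $\alpha^2$ and neglect it, as is appropriate for small $\alpha$. The closest result to ours is the cancellation bound of Sanyal et al. (2026, Lemma 2.6). On the trajectories studied here it gives at best $O(\varepsilon^3)$, and it has no accompanying lower bound. Nacson et al. (2022) use linear stability to explain how large steps can lead from the kernel regime towards sparse solutions.

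Zhu et al. (2024) analyze catapults in quadratic models. Reduced dynamics near the threshold appear in Damian et al. (2023), MacDonald et al. (2025), MacDonald and Vidal (2026) and Berthier (2026). Hofmann (2026) describes an averaged burst and the resulting reflection of the sharpness. Our leading-order pulse is a description of this kind. The effect we measure vanishes to all orders in $\varepsilon$ and, to our knowledge, has not been quantified before.

Our upper bound follows the method used for exponentially small splitting of separatrices: continue an orbit to complex time and use the decay of Fourier coefficients (Fontich and Simó, 1990; Fiedler and Scheurle, 1996). Lower bounds in that literature usually rest on a nonzero Stokes constant (Gelfreich, 1999). We instead probe the orbit with a single feature. We then pass from one example to generic parameters by complex analysis, in the spirit of Pérez-Marco (2003).

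### 1.1 Preliminaries

Let $X\in\mathbb R^{n\times d}$, $d>n$, have columns $x_j$. Let $L(\beta)=\frac1{2n}\|X\beta-y\|_2^2$ and $\mathcal M=\{\beta:X\beta=y\}$. Products and functions of vectors are coordinatewise. We write $|\cdot|$ for the Euclidean norm on $\mathbb C^n$ and the maximum norm on $\mathbb C^d$.

**Diagonal linear networks.** The predictor is $\beta=uv$. With $z_k=\gamma\nabla L(\beta_k)$, GD reads
$$u_{k+1}=u_k-z_kv_k,\qquad v_{k+1}=v_k-z_ku_k,\qquad u_0=\alpha\sqrt{2m},\quad v_0=0 .$$
Here $m\in(0,\infty)^d$ is the shape of the initialization, and $m=\mathbf 1$ is the uniform case. Put $M=\operatorname{diag}(m)$. The kernel solution is
$$\beta^\circ=MX^\top(XMX^\top)^{-1}y .$$

**Gain and Drift.** For a trajectory with all $|z_k|<1$, these are
$$Q_\infty=-\sum_k\log(1-z_k^2),\qquad D_\infty=2\sum_k(\operatorname{artanh}z_k-z_k).$$
Let $\psi_a$ be the hyperbolic entropy, with $\nabla\psi_a(\beta)=\frac12\operatorname{arcsinh}(\beta/a)$, and let $a_\infty=\alpha^2me^{-Q_\infty}$. In the form given by Sanyal et al. (2026, Proposition 2.3), the implicit bias of Even et al. (2023) is
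$$\beta_\infty=\arg\min_{\beta\in\mathcal M}\Big\{\psi_{a_\infty}(\beta)+\tfrac12\langle D_\infty,\beta\rangle\Big\}.\tag{1}$$
Adding a row-space vector to $D_\infty$ does not affect (1). We remove this freedom with the projection $\Pi=I-X^\top(XMX^\top)^{-1}XM$.

**Learning rate.** Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $K=XMX^\top/d$, and let $q$ be a top eigenvector. We measure the initial sharpness by the top eigenvalue $S_0=2\alpha^2d\lambda_1/n$ of the tangent kernel, and set
$$\gamma=\frac{2+\varepsilon}{S_0},\qquad h=\log(1+\varepsilon),\qquad \delta=\frac{|y|}{\alpha^2d}.$$
Negating $y$ negates every $\beta_k$, so we may assume $\langle y,q\rangle\le0$.

**Definition 1.1 (Regularity).** The pair $(X,m)$ is *$\kappa$-regular* if $|x_j|\le\kappa$ and $1/\kappa\le m_j\le\kappa$ for all $j$, if $\lambda_n\ge1/\kappa$, and if $\lambda_1-\lambda_2\ge1/\kappa$ when $n\ge2$. Labels $y\neq0$ are *$\kappa$-regular* if $|\langle y,q\rangle|\ge|y||q|/\kappa$.

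Implicit constants depend on $\kappa$ but not on $d$, $\alpha$ or $\varepsilon$. The notation $\tilde O$ also hides powers of $\log(1/\varepsilon)$.

## 2 Theoretical analysis of the surviving Drift

We first describe the limit of GD and then determine the size of its Drift term. Complete proofs are in Appendix A.

### 2.1 Cancellation beyond all orders

**Theorem 2.1 (Solution after a catapult).** Let $(X,m)$ be $\kappa$-regular and $0<\varepsilon\le\varepsilon_0(\kappa)$. There is an analytic function $B:\mathbb R\to\ker(XM)$, independent of $y$ and $\alpha$, such that
$$B(T+h)=-B(T),\qquad \|B\|:=\sup_T|B(T)|\le\exp\Big(-\frac{\pi^2/2-o(1)}{\varepsilon}\Big),$$
and the following holds. If $y$ is $\kappa$-regular and $\delta\le\varepsilon^{10}$, then $\beta_k$ converges to some $\beta_\infty\in\mathcal M$, and:

(a) $\beta_\infty=\beta^\circ+\alpha^2MB(T_0)+\tilde O(\sqrt\varepsilon\,|\beta^\circ|)$.

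(b) $\Pi D_\infty=-B(T_0)+\tilde O(\varepsilon|B(T_0)|+\sqrt\varepsilon\,\delta)$.

(c) $Q_\infty=\tilde O(\varepsilon)$, and the minimizer of (1) without its Drift term is $\beta^\circ+\tilde O(\varepsilon|\beta^\circ|)$.

Here $T_0$ is $\log(|\langle y,q\rangle|/\alpha^2)$ plus a constant independent of $y$ and $\alpha$.

*Proof Sketch.* The unstable part of the residual follows the pulse $(-1)^kh\operatorname{sech}(T_0+kh)$. Multiplying small labels by $1+\varepsilon$ advances the pulse by one step, which reverses the sign of its effect. We allow complex labels and show that GD still converges when $|\operatorname{Im}T_0|$ is almost $\pi/2$. A bounded holomorphic function on this strip with antiperiod $h$ has size at most about $e^{-(\pi/h)(\pi/2)}$ on the real axis.

Thus the labels determine when the catapult happens, and hence the phase $T_0$. They have no influence on the amplitude $\|B\|$.

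### 2.2 The cancellation is not exact

Some assumption is needed for a lower bound. For example, if $n=1$ and all $|x_j|$ are equal, symmetry forces $B=0$. We consider two models.

**(G) Generic data and shape.** The dimensions $n<d$ are arbitrary and fixed, and $(X,m)$ has a joint density. Gaussian data with a Gaussian $u_0$ is an example.

**(U) Uniform initialization.** Here $m=\mathbf 1$, $n$ is fixed and $d\ge\varepsilon^{-2n-1}$. The columns are i.i.d. from a fixed law with bounded support. Its density is bounded below near $0$, and its second-moment matrix has a simple top eigenvalue.

**Theorem 2.2 (Sharp Drift exponent).** In both models, as $\varepsilon\to0$,
$$\varepsilon\log\|B\|\longrightarrow-\frac{\pi^2}{2}\qquad\text{in probability}.$$

*Proof Sketch.* Fix the residual trajectory and regard the accumulated update of a feature as a function of its column $x$. For a suitable long column, the complexified trajectory hits a pole $z=\pm1$ inside the strip. The residue bounds the first Fourier coefficient from below. Polynomial inequalities carry this bound to columns of ordinary length, losing only a factor $e^{o(1/\varepsilon)}$. In model (U), such a column occurs in the data. In model (G), we insert it with weight $m_j=0$ and continue analytically in $(X,m)$.

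## 3 Leaving the kernel regime

Relative to $\beta^\circ$, the Drift term has amplitude of order $\|B\|/\delta$. Its sharp exponent therefore locates the transition.

**Theorem 3.1 (End of the kernel regime).** Fix $c>0$ and let $\alpha\to\infty$ with
$$\gamma S_0=2+\frac{c}{\log\alpha}.$$
Consider model (G), or model (U) with $d=\alpha^{o(1)}$. Let $y$ be independent of $(X,m)$ and have a fixed density. With probability tending to one, GD converges to an interpolator. Moreover, in probability,
$$\frac{|\beta_\infty-\beta^\circ|}{|\beta^\circ|}=\begin{cases}o(1),&c<\pi^2/4,\\[2pt] \alpha^{\,2-\pi^2/(2c)+o(1)}\to\infty,&c>\pi^2/4.\end{cases}$$

Neither the threshold nor the exponent depends on the data distribution. On both sides of the threshold, the Gain tends to zero and (1) without the Drift selects $\beta^\circ$ asymptotically, by Theorem 2.1(c). The transition is thus caused by the Drift.

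At a fixed small $\varepsilon$ with $B\ne0$, Theorem 2.1(a) also shows that $\beta_\infty/\alpha^2$ has no limit as $\alpha\to\infty$. Its leading term changes sign whenever $\alpha^2$ is multiplied by $1+\varepsilon$.

## 4 Conclusion

During a weak catapult the Drift cancels to every order in $\varepsilon$, and a remainder with exponent $\pi^2/2$ survives. At large initialization this remainder decides whether GD finds the kernel solution. We have determined the exponent but not the prefactor. Our lower bound also leaves open exactly uniform initialization with $d$ fixed, where only the upper bound is proved.

## References

- R. Berthier (2026). The multiple timescales of gradient descent on the edge of stability. arXiv:2609.01034.
- A. Damian, E. Nichani, J. D. Lee (2023). Self-stabilization: the implicit bias of gradient descent at the edge of stability. ICLR.
- M. Even, S. Pesme, S. Gunasekar, N. Flammarion (2023). (S)GD over diagonal linear networks. arXiv:2302.08982.
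- B. Fiedler, J. Scheurle (1996). Discretization of homoclinic orbits, rapid forcing and "invisible" chaos. *Mem. Amer. Math. Soc.* 119.
- E. Fontich, C. Simó (1990). The splitting of separatrices for analytic diffeomorphisms. *Ergodic Theory Dynam. Systems* 10.
- V. Gelfreich (1999). A proof of the exponentially small transversality of the separatrices for the standard map. *Comm. Math. Phys.* 201.
- T. Hofmann (2026). The map behind the flow. arXiv:2607.04993.
- O. D. Kellogg (1928). On bounded polynomials in several variables. *Math. Z.* 27.
- B. Ya. Levin (1980). *Distribution of Zeros of Entire Functions.* AMS.
- A. Lewkowycz et al. (2020). The large learning rate phase of deep learning: the catapult mechanism. arXiv:2003.02218.
- L. E. MacDonald et al. (2025). Convergence rates for gradient descent on the edge of stability for overparametrised least squares. arXiv:2510.17506.
- L. E. MacDonald, R. Vidal (2026). Dynamics of gradient descent with large step size near a manifold of flat minima. arXiv:2607.08380.
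- M. S. Nacson, K. Ravichandran, N. Srebro, D. Soudry (2022). Implicit bias of the step size in linear diagonal neural networks. ICML.
- R. Pérez-Marco (2003). Convergence or generic divergence of the Birkhoff normal form. *Ann. of Math.* 157.
- A. Sanyal, T. Jacobs, R. Burkholz (2026). Mind the Drift: diagonal linear networks under large learning rates. arXiv:2610.06120.
- B. Woodworth et al. (2020). Kernel and rich regimes in overparametrized models. arXiv:2002.09277.
- L. Zhu, C. Liu, A. Radhakrishnan, M. Belkin (2024). Quadratic models for understanding catapult dynamics of neural networks. arXiv:2205.11787.

## A Omitted Proofs

Throughout, $h$ is sufficiently small and
$$\Lambda=\log(1/h),\qquad\eta=\Lambda^{-2},\qquad\mathcal E=e^{-\pi^2/(2h)}.$$
Note that $1/h=1/\varepsilon+O(1)$.

### A.1 Coordinates

Set
$$g=1+\frac\varepsilon2,\qquad V=\frac{XM}{d\lambda_1},\qquad \bar K=VX^\top=\frac K{\lambda_1},\qquad J=I-2g\bar K .$$
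Then $\Pi=I-X^\top\bar K^{-1}V$, so $\Pi X^\top=0$ and $V\Pi=0$. Introduce
$$b=\frac{\beta}{\alpha^2m},\qquad s=\mathbf 1+\sigma=\frac{u^2+v^2}{2\alpha^2m},\qquad r=\frac\gamma n(X\beta-y),\qquad p=b-g^{-1}X^\top\bar K^{-1}r .$$
We have $z=X^\top r$. With primes denoting the next iterate, GD becomes
$$b'=b-2sz+z^2b,\qquad s'=s-2zb+z^2s,\qquad r'=r+gV(b'-b).\tag{2}$$
Consequently,
$$r'=Jr+gV(z^2b-2\sigma z),\qquad p'-p=\Pi(b'-b)=\Pi(z^2b-2\sigma z).\tag{3}$$
This defines a polynomial map $F$ on states $(r,p,s)$, which commutes with the reflection $(r,p,s)\mapsto(-r,-p,s)$. The labels and $\alpha$ enter only through the initial state
$$r_0=-\frac{gy}{\alpha^2d\lambda_1},\qquad p_0=\frac{\beta^\circ}{\alpha^2m},\qquad s_0=\mathbf 1.\tag{4}$$
Since $s'\pm b'=(1\mp z)^2(s\pm b)$, real orbits with $|z|<1$ and $s\pm b>0$ satisfy
$$\operatorname{artanh}(b'/s')=\operatorname{artanh}(b/s)-2\operatorname{artanh}z.\tag{5}$$

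Let $\chi(r)=q^\top r/q^\top q$ and $f=X^\top q$. Rescale $q$ by a positive factor so that
$$2\chi(Vf^3)=\frac{2\sum_jm_jf_j^4}{d\lambda_1\,q^\top q}=1 .$$
Regularity and Cauchy–Schwarz give $|q|\asymp1$. The operators $X^\top,V,\bar K^{-1},\chi$ have norm $O(1)$. Also $Jq=-e^hq$ and $\chi J=-e^h\chi$. On $\ker\chi$, the map $J$ has norm at most a constant $\rho\in[1/2,1)$.

Lemmas A.1 and A.2 use only these properties. Let $\mathcal O$ be the open set of real $(X,m)$, with entries of $m$ of any sign, such that $K\succ0$, $\lambda_1$ is simple and $\sum_jm_jf_j^4>0$. Near each point of $\mathcal O$, the quantities $\lambda_1,q,\chi,V,\Pi$ extend holomorphically and retain the properties above. Both lemmas therefore hold uniformly on a complex neighborhood of that point, chosen independently of $h$.

### A.2 The catapult in complex time

Write $\xi=\chi(r)$ and $w=r-\xi q$. Consider
$$\tau=2he^{T_0},\qquad|\operatorname{Im}T_0|<\pi/2-\eta,\qquad|\tau|\le h^9,$$
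and put $T_k=T_0+kh$ and $t_k=\operatorname{Re}T_k$. Let $\mathcal P(\tau)$ be the set of complex states with
$$|r-\tau q|<|\tau|^{5/4},\qquad|p|<h^{3/2},\qquad|\sigma|<|\tau|^{1/4}.$$

**Lemma A.1 (Pulse).** Every orbit starting in $\mathcal P(\tau)$ satisfies
$$|w_k|\le|\xi_k|=\tilde O(he^{-|t_k|/2}),\qquad\sigma_k=\tilde O(h),\qquad p_k-p_0=\tilde O(h^2)$$
for all $k$, and
$$(-1)^k\xi_k=h\operatorname{sech}(T_k)\big(1+\tilde O(h^{1/2})\big)\quad\text{when }t_k\le\Lambda .$$
The orbits converge uniformly on $\mathcal P(\tau)$, with $r_k\to0$. In particular, $\Phi:=\lim b_k=\lim p_k$ is holomorphic on $\mathcal P(\tau)$.

*Proof.* Put $\omega=|w|/|\xi|$, $\zeta=|\xi|+|p|$, $\mu=2\chi(V(\sigma f))$ and $\theta=b/s$. Suppose that $\omega\le1$ and that $\zeta,|\sigma|$ are below a small constant. Substituting $z=\xi f+O(|w|)$ and $b=p+g^{-1}\xi f+O(|w|)$ in (2) and (3) gives
$$\xi'=-e^h\xi\big[1+\mu+O(|\sigma|(h+\omega)+|\xi|\zeta)\big],\tag{6}$$
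$$|w'|\le\rho|w|+O\big(|\xi|(|\sigma|+|\xi|\zeta)\big),\tag{7}$$
$$\sigma'-\sigma=O(|\xi|\zeta),\qquad\mu'-\mu=-\xi^2+O\big(|\xi||p|+|\xi|^2(h+\omega+|\sigma|)\big).\tag{8}$$
The exact identity $\theta'-\theta=-2z+2z(\theta-z)^2/(1+z^2-2z\theta)$ gives
$$\Pi(\theta'-\theta)=O(|\xi|\zeta^2).\tag{9}$$
From $|\cosh(t+i\phi)|^2=\sinh^2t+\cos^2\phi$ we obtain, for $T=t+i\phi$ in the strip,
$$|\operatorname{sech}T|\le C\min\Big\{\frac1{|t|+\eta},\frac{e^{-|t|}}\eta\Big\},\qquad|\tanh T|\le\frac C\eta.\tag{10}$$

We argue by induction. Suppose that, through step $k$,
$$\omega_i\le1,\qquad|p_i|\le2h^{3/2},\qquad|\xi_i|\le Ch\eta^{-1}e^{-|t_i|/2}.$$
Then $\sum_{i\le k}|\xi_i|=\tilde O(1)$ and $\zeta_i=\tilde O(h)$. Three bounds follow through step $k+1$.

- Summing (8) gives $\sigma=\tilde O(h)$.
- By (6) and (7), $\omega'\le\frac{1+\rho}2\omega+\tilde O(h)$. Since $\omega_0=O(h^2)$, we get $\omega=\tilde O(h)$.
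- We have $p-p_0=\Pi(b-b_0)$ and $b=\theta+\sigma\theta$, with $\theta=\tilde O(h)$. Summing (9) gives $p-p_0=\tilde O(h^2)$.

It remains to propagate the bound on $\xi$, which we do in three phases.

*Growth.* Let $k_1$ be the first index with $|\tau|e^{hk_1}\ge h^2$. While $|\xi_i|\le2|\tau|e^{hi}$ and $i\le k_1$, (8) gives $|\sigma_i|\le|\tau|^{1/4}+Ch^{1/2}|\tau|e^{hi}$. Over these steps,
$$\sum_i(|\sigma_i|+|\xi_i|\zeta_i)\le h^{-1}|\tau|^{1/4}\log(1/|\tau|)+Ch^{3/2}=O(h).$$
Thus (6) yields $(-1)^k\xi_k=\tau e^{hk}(1+O(h))$, closing the induction up to $k_1$. In this range $h\operatorname{sech}T_k=\tau e^{hk}(1+O(h^2))$ and $\mu_k=O(h^2)$.

*Burst.* Let $k_2$ be the first index with $t_{k_2}\ge\Lambda$. For $k_1\le k\le k_2$ we have $|t_k|\le\Lambda+1$. Define $\ell_k,\nu_k$ by
$$(-1)^k\xi_k=h\operatorname{sech}(T_k)e^{\ell_k},\qquad\mu_k=h(\nu_k-1-\tanh T_k).$$
Both are $O(h)$ at $k_1$. While $|\ell_k|\le1$, the required bound on $\xi_k$ holds by (10). Equations (6) and (8), with Taylor's formula, then give
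$$\ell_{k+1}=\ell_k+h\nu_k+\tilde O(h^2),$$
$$\nu_{k+1}=\nu_k-h\operatorname{sech}^2(T_k)(e^{2\ell_k}-1)+\tilde O(h^{3/2}).$$
Set $W_k=|t_k|+\eta$ and $E_k=|\ell_k|+W_k|\nu_k|$. By (10) and $W_{k+1}\le W_k+h$,
$$E_{k+1}\le(1+Ch/W_k)E_k+\tilde O(h^{3/2}).$$
There are $O(\Lambda/h)$ steps, and $\prod_k(1+Ch/W_k)\le(\Lambda/\eta)^{C'}=\tilde O(1)$. Hence $E_k=\tilde O(h^{1/2})$, closing the induction up to $k_2$.

*Decay.* At $k_2$ we have $\xi=O(h^2)$ and $\mu=-2h+\tilde O(h^{3/2})$. While $|\mu+2h|\le h/4$, (6) gives $|\xi'|\le e^{-h/2}|\xi|$. The sum of $|\xi|$ over these steps is $O(h)$, so (8) changes $\mu$ by only $O(h^{5/2})$. The condition therefore persists forever.

Finally, the increments of $b$ and $s$ are $O(|\xi_k|)$, which proves uniform convergence. ∎

### A.3 The periodic function

Let $\iota(\tau)=(\tau q,0,\mathbf 1)$, and let $\tilde F$ be $F$ followed by the reflection. The next lemma constructs Poincaré's parametrization of the unstable curve, with the bounds we need. We use the Schwarz lemma in this form: if $\varphi$ is holomorphic and bounded by $C$ on $\{|t|<R\}$, with $R>1$, then $|\varphi(1)-\varphi(0)|\le2C/R$.

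**Lemma A.2.** On the strip $|\operatorname{Im}T|<\pi/2-\eta$ there is a holomorphic family of states $U(T)$, with components $\mathsf r,\mathsf p,\mathsf s$ and associated $\mathsf b$, such that $\tilde FU(T)=U(T+h)$ and $U(T)\to(0,0,\mathbf 1)$ as $\operatorname{Re}T\to-\infty$. With $A=\chi(\mathsf r)$,
$$|\mathsf r|\le C|A|=\tilde O(he^{-|\operatorname{Re}T|/2}),\qquad\mathsf s=\mathbf 1+\tilde O(h),\tag{11}$$
$$A(T)=h\operatorname{sech}(T)\big(1+\tilde O(h^{1/2})\big)\quad\text{for }\operatorname{Re}T\le\Lambda.\tag{12}$$
The limit $B(T)=\lim_k(-1)^k\mathsf b(T+kh)$ is holomorphic in $T$ and $(X,m)$. It satisfies $B(T+h)=-B(T)$, $VB=0$ and $B=\tilde O(h^2)$. For $\tau=2he^T$ with $|\tau|\le h^9$,
$$|\Phi(\iota(\tau))-B(T)|\le C|\tau|^{7/4}/h.\tag{13}$$

*Proof.* By (2) and (3),
$$\tilde F\iota(e^{-h}\tau)-\iota(\tau)=\big(O(|\tau|^3),O(|\tau|^3),O(|\tau|^2)\big).$$
Each component is at most $C|\tau|^{7/4}$ times the corresponding radius of $\mathcal P(\tau)$. The iterates of $\tilde F$ are uniformly bounded on that set. The Schwarz lemma, on the complex line through these two states, gives
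$$|\tilde F^{k+1}\iota(e^{-h}\tau)-\tilde F^k\iota(\tau)|\le C|\tau|^{7/4}\qquad(k\ge0).$$
These bounds are summable along $\tau,e^{-h}\tau,e^{-2h}\tau,\dots$. Hence
$$U(T)=\lim_{j\to\infty}\tilde F^j\iota(2he^{T-jh})$$
exists locally uniformly and satisfies the functional equation. For $|\tau|\le h^9$ and all $k$, the same sum gives $|F^kU(T)-F^k\iota(\tau)|\le C|\tau|^{7/4}/h$. Taking $k=0$ gives the limit at $-\infty$.

The bounds of Lemma A.1 pass to $U$, giving (11), (12) and $\mathsf p=\tilde O(h^2)$. By (2) and (11), the limit defining $B$ is locally uniform. Taking $k\to\infty$ above proves (13). Finally, $F$ conserves $Vp$, which is zero at $\iota(\tau)$. ∎

By antiperiodicity,
$$B(T)=\sum_{l\text{ odd}}\hat B^{(l)}e^{-i\pi lT/h},\qquad\hat B^{(l)}=\frac1h\int_0^hB(T)e^{i\pi lT/h}\,dT .$$
Shifting the contour towards $\operatorname{Im}T=\operatorname{sign}(l)(\pi/2-\eta)$ gives $|\hat B^{(l)}|\le(\mathcal Ee^{\pi\eta/h})^{|l|}$. In particular, $\hat B:=\hat B^{(1)}$ satisfies
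$$|\hat B|\le\mathcal E^{1-o(1)},\tag{14}$$
also for complex parameters. For real parameters and real $T$,
$$B(T)=2\operatorname{Re}\big(\hat Be^{-i\pi T/h}\big)+O(\mathcal E^{3-o(1)}).\tag{15}$$

### A.4 Proof of Theorem 2.1

The bound on $\|B\|$ follows from (14) and (15). For the state (4), put $\tau=\chi(r_0)>0$ and $T_0=\log(\tau/2h)$. Regularity gives $\tau\asymp|r_0|\asymp|p_0|\asymp\delta$ and $|\beta^\circ|\asymp\alpha^2\delta$.

**(a)** We first let the stable modes decay. Let $k_0$ be the least even integer with $\rho^{k_0}\le\tau^2$. Then $k_0=O(\log(1/\tau))$ and $e^{hk_0}\le\tau^{-0.001}$.

As long as $|r|,|p|\le\tau^{0.99}$ and $k\le k_0$, equations (2) and (3) give
$$|\sigma_k|\le Ck_0\tau^{1.98}\le\tau^{1.9},\qquad|r_k-J^kr_0|+|p_k-p_0|\le Ck_0^2e^{hk_0}\tau^{2.97}\le\tau^{2.9}.$$
These estimates preserve the assumed bounds, so they hold up to $k_0$.

Put $\tau_1=e^{hk_0}\tau\le h^9$. Since $J^{k_0}r_0=\tau_1q+O(\tau^3)$, the state at step $k_0$ differs from $(\tau_1q,p_0,\mathbf 1)$ by $O(\tau^{1.65})$ times the radii of $\mathcal P(\tau_1)$. Lemma A.1 proves convergence to an interpolator, and the Schwarz lemma gives
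$$b_\infty=\Phi(\tau_1q,p_0,\mathbf 1)+O(\tau^{1.65}).$$
The map $p\mapsto\Phi(\tau_1q,p,\mathbf 1)-p$ is $\tilde O(h^2)$ on $|p|<h^{3/2}$. A second application of the Schwarz lemma yields
$$\Phi(\tau_1q,p_0,\mathbf 1)=p_0+\Phi(\iota(\tau_1))+\tilde O(h^{1/2}\tau).$$
As $k_0$ is even, (13) gives $\Phi(\iota(\tau_1))=B(T_0)+O(\tau^{1.7}/h)$. Altogether,
$$b_\infty=p_0+B(T_0)+\tilde O(h^{1/2}\delta).\tag{16}$$
Multiplying by $\alpha^2M$ proves (a).

**(b)** Summing (5) and applying $\Pi$ gives
$$\Pi D_\infty=-\Pi\operatorname{artanh}(b_\infty/s_\infty)=-\Pi b_\infty+\tilde O(h|b_\infty|).$$
By (3), $\Pi b_\infty=b_\infty-p_0$. Now use (16).

**(c)** The estimates above give $Q_\infty=O(\sum_k|z_k|^2)=\tilde O(h)$. By strict convexity, an interpolator of the form $a_\infty\sinh(X^\top\nu)$ is the minimizer of $\psi_{a_\infty}$ on $\mathcal M$. Write $p_0=X^\top\nu_0$ with $\nu_0=O(\delta)$. The interpolation condition is
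$$\bar K^{-1}V\big(e^{-Q_\infty}\sinh(X^\top\nu)\big)=\nu_0 .$$
The left side vanishes at $0$ and has derivative $I+\tilde O(h)$ on $|\nu|\le h$. By contraction there is a solution $\nu=\nu_0+\tilde O(h\delta)$, which proves (c). ∎

### A.5 Probing the orbit

Fix real parameters, either $\kappa$-regular or in a compact subset of $\mathcal O$. For $x\in\mathbb C^n$ with $\sup_{T\in\mathbb R}|x^\top\mathsf r(T)|<1$, define
$$\Theta(x)=\frac1h\int_{\mathbb R}\operatorname{artanh}\big(x^\top\mathsf r(T)\big)e^{i\pi T/h}\,dT .$$
Summing (5) along the doubly infinite orbit through $U(T)$ gives
$$\operatorname{artanh}\frac{B_j(T)}{\lim_k\mathsf s_j(T+kh)}=-2\sum_{k\in\mathbb Z}(-1)^k\operatorname{artanh}\big(x_j^\top\mathsf r(T+kh)\big).$$
The left side has modulus at most $2\|B\|$. Multiply by $e^{i\pi T/h}/h$ and integrate over $[0,h]$ to obtain
$$|\Theta(x_j)|\le\|B\|\qquad\text{for every column }x_j.\tag{17}$$

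**Lemma A.3 (Probe).** Fix $\varrho>0$ and let $\mathbb B=\{x\in\mathbb R^n:|x|\le\varrho\}$. For small $h$, every $h^2$-net contained in $\mathbb B$ has a point with
$$|\Theta(x)|\ge\mathcal E\exp\big(-C/(h\Lambda)\big)=\mathcal E^{1+o(1)}.$$

*Proof.* Let $x_*=h^{-1}\sin(4\eta)\,q/|q|^2$ and $R=|x_*|\asymp\eta/h$.

*Upper bound on a large ball.* By (11) and (12), $|\mathsf r|\le Ch/\vartheta$ on $|\operatorname{Im}T|\le\pi/2-\vartheta$ whenever $\eta<\vartheta\le1$. Choose $\vartheta$ to be a large constant multiple of $\eta$. Then $|x^\top\mathsf r|\le1/2$ on this strip for all complex $|x|\le4R$. Thus $\Theta$ is holomorphic on that ball, and moving the contour to $\operatorname{Im}T=\pi/2-\vartheta$ gives
$$|\Theta(x)|\le\mathcal Ee^{C_1R}\qquad(|x|\le4R).\tag{18}$$

*Lower bound at $x_*$.* Put $Z=x_*^\top\mathsf r=h^{-1}\sin(4\eta)A$. Integration by parts gives
$$\Theta(x_*)=\frac i\pi\int_{\mathbb R}\frac{\partial_TZ}{1-Z^2}\,e^{i\pi T/h}\,dT .$$
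Let $Z_0=\sin(4\eta)\operatorname{sech}T$ and $T_*=i(\pi/2-4\eta)$. By (11) and (12), $Z-Z_0=\tilde O(h^{1/2})$ on the whole strip. Moreover,
$$1-Z_0^2=\frac{\sinh(T-T_*)\sinh(T+T_*)}{\cosh^2T}.$$
In $0\le\operatorname{Im}T\le\pi/2-2\eta$, this function has only the simple zero $T_*$. Outside the disc $|T-T_*|<\eta$, its modulus there is at least $\eta^2/C$.

By Rouché's theorem, $1-Z^2$ has exactly one zero in this region. That zero is simple and has imaginary part at most $\pi/2-3\eta$. The residue of $\partial_TZ/(1-Z^2)$ at it is $-1/(2Z)$, of modulus $1/2$.

Move the contour to $\operatorname{Im}T=\pi/2-2\eta$. On this line, Cauchy's estimate gives $\partial_TZ=\tilde O(e^{-|\operatorname{Re}T|/2})$. Hence
$$|\Theta(x_*)|\ge\mathcal E\big(e^{3\pi\eta/h}-\tilde O(e^{2\pi\eta/h})\big)\ge\mathcal E.\tag{19}$$

*Transfer to $\mathbb B$.* Choose an integer $N=O(R)$ with $2^N\ge100e^{C_1R}$. Let $P$ be the degree-$N$ Taylor polynomial of $\Theta/\mathcal E$ at $0$. By (18) and Cauchy's estimates on lines through $0$,
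$$|\Theta(x)/\mathcal E-P(x)|\le\tfrac1{100}\big(|x|/2R\big)^N\qquad(|x|\le R).\tag{20}$$
In particular, (19) gives $|P(x_*)|\ge1/2$.

A degree-$N$ polynomial bounded by $1$ on $[-1,1]$ is bounded by $(2t)^N$ at $t\ge1$. Applying this classical inequality on the line through $0$ and $x_*$ gives
$$\max_{\mathbb B}|P|\ge\tfrac12(\varrho/2R)^N .$$
By Markov's inequality for the ball (Kellogg, 1928), $P$ has Lipschitz constant at most $N^2\varrho^{-1}\max_{\mathbb B}|P|$ on $\mathbb B$. Since $N^2h^2\to0$, some net point has $|P|\ge\frac14(\varrho/2R)^N$. By (20), $|\Theta|\ge\frac15\mathcal E(\varrho/2R)^N$ at that point. Finally, $N\log(2R/\varrho)=O(\eta\Lambda/h)=O(1/(h\Lambda))$. ∎

### A.6 Proof of Theorem 2.2

By (14) and (15), it suffices to prove that
$$|\hat B|\ge\mathcal E^{1+o(1)}\quad\text{in probability}.\tag{21}$$
By (15) and (17), this inequality holds whenever some column satisfies the bound of Lemma A.3.

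**Model (U).** By the law of large numbers, the data are $\kappa$-regular for a fixed $\kappa$ with probability tending to one. Choose $\mathbb B$ on which the density is bounded below. Cover it by $O(h^{-2n})$ balls of radius $h^2/2$ centered in $\mathbb B$. Each meets $\mathbb B$ in a set of probability at least $h^{2n}/C$. The columns in $\mathbb B$ therefore form an $h^2$-net, except with probability $O(h^{-2n}e^{-dh^{2n}/C})\to0$. Lemma A.3 is deterministic and applies to this net.

**Model (G).** Call an open real ball $\mathbb D\subset\mathcal O$ *small* if the concentric complex ball of twenty times its radius lies in one of the neighborhoods from A.1. Call it *good* if, in addition, $\sup_{\mathbb D}|\hat B|\ge\mathcal E^{1+o(1)}$ as $h\to0$. Replacing $q$ by $-q$ only negates $B$, so $|\hat B|$ is well defined.

*Claim.* If $\mathbb D$ is good and $a>0$, the volume of $\{|\hat B|<\mathcal E^{1+a}\}\cap\mathbb D$ tends to zero.

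We use Cartan's minimum modulus estimate (Levin, 1980, Chapter I, Theorem 11). Let $\varphi$ be holomorphic on $|t|\le4e$ with $\varphi(0)=1$, and let $0<\varsigma\le1$. Then
$$\log|\varphi(t)|\ge-\Big(2+\log\frac{3e}{2\varsigma}\Big)\log\max_{|t'|\le4e}|\varphi(t')|$$
for $|t|\le2$, outside discs whose radii sum to at most $8\varsigma$.

Rescale $\mathbb D$ to radius one. Choose $P_h\in\mathbb D$ and a coordinate $j$ with $|\hat B_j(P_h)|\ge\mathcal E^{1+o(1)}$. For a real unit vector $\mathbf v$, apply the estimate to
$$\varphi(t)=\hat B_j(P_h+t\mathbf v)/\hat B_j(P_h).$$
By (14), $\log\max|\varphi|=o(1/h)$ uniformly in $\mathbf v$. So for small $h$, the set in the claim meets every real line through $P_h$ in length at most $16\varsigma$. Integrating in polar coordinates and letting $\varsigma\to0$ proves the claim.

The claim implies that a small ball meeting a good ball is good. Thus, if a connected component of $\mathcal O$ contains one good ball, all its small balls are good. We now find a good ball in the component of any $(X,m)\in\mathcal O$ with $m>0$.

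Since $d>n$, we may assume that the first $d-1$ columns span $\mathbb R^n$. For $t\in[0,1]$, obtain $M_t$ by replacing $m_d$ with $tm_d$, and put
$$X_t=K^{1/2}\big(XM_tX^\top/d\big)^{-1/2}X .$$
This path keeps $K$ fixed and the weights nonnegative, so it stays in $\mathcal O$.

At $t=0$ the last column of $V$ vanishes. The column $x_d$ then has no influence on $K$, $q$, $\mathsf r$ or $\Theta$, and we can move it to $0$ within $\mathcal O$. Take a small ball, of radius $2\varrho$ say, centered at the resulting point. As $x_d$ alone varies over $\mathbb B$, the function $\Theta$ does not change. Lemma A.3 supplies a choice with $|\Theta(x_d)|\ge\mathcal E^{1+o(1)}$, so this ball is good.

Almost every $(X,m)$ with $m>0$ lies in $\mathcal O$, and these points are covered by countably many good balls. The claim and absolute continuity give (21). ∎

### A.7 Proof of Theorem 3.1

Here $\varepsilon=c/\log\alpha$. Hence $\mathcal E=\alpha^{-\pi^2/(2c)+o(1)}$, and $\delta=\alpha^{-2+o(1)}$ in probability. By choosing $\kappa$ large, the hypotheses of Theorem 2.1 hold with probability arbitrarily close to one for large $\alpha$. This gives convergence and
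$$\frac{|\beta_\infty-\beta^\circ|}{|\beta^\circ|}=\frac{\alpha^2|MB(T_0)|}{|\beta^\circ|}+\tilde O(\sqrt\varepsilon),\qquad\frac{\alpha^2|MB(T_0)|}{|\beta^\circ|}\asymp\frac{|B(T_0)|}\delta.\tag{22}$$

Condition on $(X,m)$ and $y/|y|$. This fixes $\hat B$, and $T_0$ equals $\log|y|$ plus a constant. The conditional density of $\log|y|$ does not depend on $\alpha$. By the Riemann–Lebesgue lemma, $\pi T_0/h$ becomes uniform modulo $2\pi$, whatever that constant is.

Apply (15) to the largest coordinate of $\hat B$. Its cosine factor has modulus at least $h$ with probability tending to one. With (14) and (21), this gives $|B(T_0)|=\mathcal E^{1+o(1)}$ in probability. Therefore
$$|B(T_0)|/\delta=\alpha^{\,2-\pi^2/(2c)+o(1)}.$$
The exponent $2-\pi^2/(2c)$ is negative for $c<\pi^2/4$ and positive for $c>\pi^2/4$. Substituting in (22) completes the proof. ∎
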